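# Lie Semialgebras of Lindblad Generators: Maximal Dimension and Pure State Engineering

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed convex cone of Lindblad generators is a Lie semialgebra if it is closed under Baker-Campbell-Hausdorff multiplication near zero. Switching among its elements then produces time-independent Markovian channels whose effective generators lie in the same cone. O'Meara showed that coherent control of a fixed noise process yields such cones only in trivial situations. Here the noise may be switched as well, and we determine how much a Lie semialgebra on an $N$-level system can then achieve.

Firstly, its largest possible dimension is $7$ for $N=2$ and $\binom{N^2-1}{2}+1$ for $N\ge 3$, out of $N^4-N^2$.

Secondly, we find the exact trade-off between this dimension and the dimension of the set of states which occur as unique fixed points.

Thirdly, if every pure state occurs as a unique fixed point, then the Lie semialgebra is the cone of reset processes, with exactly one exception up to unitary equivalence. The exception is an 11-dimensional cone on two qubits. On $n\neq2$ qubits, such a Lie semialgebra therefore needs $2^n$ Lindblad terms for each pure target, while $n$ suffice without the semialgebra condition.

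## Introduction

A product of two Markovian evolutions usually has no time-independent Lindblad generator. Dirr, Helmke, Kurniawan and Schulte-Herbrüggen [2] identified Lie semialgebras as the cones of generators within which an effective generator can always be found for short times. They also showed that the full Lindblad-Kossakowski wedge is not one of them.

O'Meara [10, Thm. 15] considered a fixed noise process with unbounded coherent controls. He found that its Lie wedge is a Lie semialgebra only if it consists of the control algebra and a single ray, so that its dimension is at most $N^2$. In a separate part of the same work [10, Ch. 3], he engineers noise which drives a system to a prescribed unique fixed point.

Taken together, these two parts raise a question. If the noise can be engineered and switched, how large can a Lie semialgebra become, and which fixed points can it provide? We give sharp answers. They concern cones which contain their own effective generators, and exact fixed points. No locality is imposed on the noise.

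Abstract Lie semialgebras were classified by Eggert [4], building on [6], and exponential Lie semigroups by Hofmann and Ruppert [8]. On the quantum side, Wang and Thakkar [15] give a Levi-type decomposition of general Lie wedges. Wang [16] finds the Lie semialgebras among drift-free qubit systems with at most one noise channel.

After the background in Section 1, we proceed in three steps.

In Section 2 we put every Lie semialgebra of Lindblad generators into a normal form. The Lie algebras which appear are those familiar from [4, 8], and we claim no new abstract classification. Since everything else rests on this form, Appendix A derives it directly.

In Section 3 we prove the dimension bounds and construct cones which attain them.

In Section 4 we classify the Lie semialgebras which prepare every pure state. This is where complete positivity is used in full. The two-qubit exception is built from the quasi-translation operators of [10].

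## 1 Background

### 1.1 Markovian Generators

Let $N\ge2$, $\mathcal V:=\mathfrak{her}(N)$ and $D:=N^2$. The Lindblad-Kossakowski Lie algebra is $\mathfrak g^{LK}=\{x\in\mathfrak{gl}(\mathcal V)\mid \operatorname{tr}\circ\, x=0\}$. With the sign convention $\dot\rho=\mathcal L\rho$, the wedge $\mathfrak w^{LK}\subset\mathfrak g^{LK}$ consists of the maps

$$\mathcal L\rho=G\rho+\rho G^\dagger+\sum_kV_k\rho V_k^\dagger,\qquad G+G^\dagger=-\sum_kV_k^\dagger V_k. \tag{1.1}$$

We extend them complex linearly when convenient. The least possible number of Lindblad terms $V_k$ is the dimension of their span modulo $\mathbb 1$. We use five standard facts.

- **(F1)** Each $\mathcal L\in\mathfrak w^{LK}$ generates a bounded semigroup. Hence $\mathfrak w^{LK}$ contains no non-zero nilpotent operator.
- **(F2)** With traceless $V_k$, the trace of $\mathcal L$ on $\mathcal V$ is $-N\sum_k\operatorname{tr}V_k^\dagger V_k$. Hence the elements of $\mathfrak w^{LK}$ of trace zero lie in the compact algebra $\mathrm{ad}_{\mathfrak{su}(N)}$.
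- **(F3)** The kernel of $\mathcal L$ is spanned by states. Hence $\mathcal L$ has a unique fixed point if and only if $\dim\ker\mathcal L=1$.
- **(F4)** The depolarising generator $\mathcal D\rho=\operatorname{tr}(\rho)\mathbb 1/N-\rho$ has a positive definite GKS-matrix. Hence it is an interior point of $\mathfrak w^{LK}$ in $\mathfrak g^{LK}$.
- **(F5)** If $\mathcal L(\psi\psi^\dagger)=0$, one can arrange $V_k\psi=0$ and $G\psi=0$. Then $\mathcal L(\chi\psi^\dagger)=G\chi\psi^\dagger$ for all $\chi$.

For (F5), compressing to $\psi^\perp$ shows that $\psi$ is an eigenvector of every $V_k$. One then shifts the $V_k$ by scalars, adjusts $G$ accordingly, and removes an imaginary scalar from $G$.

### 1.2 Lie Semialgebras

A *wedge* is a closed convex cone, and its dimension is that of its span. A wedge $\mathfrak w$ is a *Lie semialgebra* if $\log(e^xe^y)\in\mathfrak w$ for all sufficiently small $x,y\in\mathfrak w$. In that case $\mathfrak g:=\mathfrak w-\mathfrak w$ is a Lie algebra and

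$$[x,T_x]\subseteq T_x\quad\text{for all }x\in\mathfrak w, \tag{1.2}$$

where $T_x$ is the intersection of the supporting hyperplanes at $x$ [6, II.2.13, II.2.15].

We also need Thompson's formula for compact groups. If $k,k'$ lie in the Lie algebra of a compact connected semisimple group, then there are group elements $g,g'$ with

$$e^ke^{k'}=\exp(\mathrm{Ad}_gk+\mathrm{Ad}_{g'}k'). \tag{1.3}$$

This comes from the theorem of Dooley and Wildberger [3] that the wrapping map preserves convolutions of invariant measures. One compares supports for two generic orbit measures and passes to the limit.

## 2 Lie Semialgebras in the Lindblad-Kossakowski Wedge

### 2.1 A Normal Form

Consider a real matrix Lie algebra

$$\mathfrak g=\mathfrak h\oplus\mathfrak n,\qquad \mathfrak h=\mathfrak k\oplus\mathfrak a,\qquad \mathfrak n=\bigoplus_\alpha\mathfrak n_\alpha .$$

Here $\mathfrak k$ is compact semisimple and commutes with the abelian subalgebras $\mathfrak a$ and $\mathfrak n$. The *roots* $\alpha$ are distinct non-zero real functionals on $\mathfrak a$, extended by zero on $\mathfrak k\oplus\mathfrak n$, and $[x,u]=\alpha(x)u$ for $u\in\mathfrak n_\alpha$. Any of $\mathfrak k,\mathfrak a,\mathfrak n$ may vanish. By Lie's theorem, $\mathfrak n$ consists of nilpotent operators.

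Let $\mathfrak c$ be a wedge which spans $\mathfrak h$, is invariant under $e^{\mathrm{ad}\,\mathfrak k}$, and on which no root changes sign. Let $K=\bigoplus_\alpha K_\alpha$, where each $K_\alpha\subset\mathfrak n_\alpha$ is compact and convex with non-empty interior. We say that the wedge

$$\mathfrak w=\{e^uxe^{-u}\mid x\in\mathfrak c,\ u\in K\}=\Big\{x-\sum_\alpha\alpha(x)u_\alpha\ \Big|\ x\in\mathfrak c,\ u_\alpha\in K_\alpha\Big\} \tag{2.1}$$

is in *normal form*.

**Theorem 1.** *A wedge $\mathfrak w\subseteq\mathfrak w^{LK}$ is a Lie semialgebra if and only if it can be written in normal form. In that case $\exp\mathfrak w$ is a semigroup.*

*Proof.* Necessity is proved in Appendix A. Conversely, let $x,y\in\mathfrak c$ and $u,v\in K$. By Eqn. (1.3), $e^xe^y=e^z$ for some $z\in\mathfrak c$ with $\alpha(z)=\alpha(x)+\alpha(y)$ for all roots. Moreover $\|z\|\le\|x\|+\|y\|$ in an invariant norm. Now

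$$(e^ue^xe^{-u})(e^ve^ye^{-v})=\exp\Big(\sum_\alpha\big[(1-e^{\alpha(x)})u_\alpha+e^{\alpha(x)}(1-e^{\alpha(y)})v_\alpha\big]\Big)e^z .$$

The two coefficients in each bracket have the same sign and add up to $1-e^{\alpha(z)}$. By convexity, the bracket equals $(1-e^{\alpha(z)})w_\alpha$ with $w_\alpha\in K_\alpha$. The product is therefore $\exp(e^wze^{-w})\in\exp\mathfrak w$. As $K$ is bounded, this exponent is small when $x$ and $y$ are, and it is then the BCH product. □

Thus a finite switching sequence within $\mathfrak w$ has an effective generator in $\mathfrak w$, however long it lasts.

### 2.2 Fixed Point Sets

Call a state a *target* of $\mathfrak w$ if it is the unique fixed point of some element of $\mathfrak w$. Write $\mathcal T(\mathfrak w)$ for the set of targets.

**Lemma 2.2.1.** *Let $\mathfrak w\subseteq\mathfrak w^{LK}$ be a Lie semialgebra, and let $x_*\in\mathfrak w$ have the unique fixed point $\rho_0$. The normal form can be chosen with $x_*\in\mathfrak c$ and $0\in K$. Then*

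$$\mathfrak h\rho_0=0,\qquad \mathcal T(\mathfrak w)=\{e^u\rho_0\mid u\in K\},\qquad \dim\mathcal T(\mathfrak w)=\dim\mathfrak n\rho_0 .$$

*Proof.* If $x_*\in e^{u_0}\mathfrak ce^{-u_0}$, conjugate $\mathfrak h$ and $\mathfrak c$ by $e^{u_0}$ and replace $K$ by $K-u_0$.

Every $a\in\mathfrak a$ now commutes with $x_*$. So $a\rho_0$ is a traceless element of $\ker x_*$, and it vanishes. Next, both summands of

$$\mathcal V=\mathcal V^{\mathfrak k}\oplus\mathfrak k\mathcal V \tag{2.2}$$

are $\mathfrak g$-invariant, where $\mathcal V^{\mathfrak k}$ is the common kernel of $\mathfrak k$. The trace vanishes on the second summand and hence not on the first. Thus $x_*$ is not surjective on $\mathcal V^{\mathfrak k}$, which forces $\rho_0\in\mathcal V^{\mathfrak k}$.

It follows that $e^uxe^{-u}$ annihilates $e^u\rho_0$ for every $x\in\mathfrak c$. For $x=x_*$ its kernel is one-dimensional. This identifies $\mathcal T(\mathfrak w)$.

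Finally, a nilpotent $u$ satisfies $e^u\rho_0=\rho_0$ exactly when $u\rho_0=0$. So $\mathcal T(\mathfrak w)$ is homeomorphic to the convex body $K\rho_0\subset\mathfrak n\rho_0$. □

## 3 Lie Semialgebras of Maximal Dimension

### 3.1 Two Constructions

Let $e_0=\mathbb 1/N$, and let $e_1,\dots,e_{D-1}$ be a basis of the traceless Hermitian matrices. Let $E_{ij}$ be the corresponding matrix units on $\mathcal V$. Then $\mathfrak g^{LK}$ is spanned by the $E_{ij}$ with $i\ge1$, and $\mathcal D=-\sum_{i\ge1}E_{ii}$.

**Example 1.** For $0\le s\le D-1$, take

$$\mathfrak h=\mathrm{span}\{E_{ii}\mid i\ge1\},\qquad \mathfrak n=\mathrm{span}\{E_{ij}\mid 1\le i\le s,\ \text{and } j=0\text{ or }j>s\}.$$

Then $\dim\mathfrak g=D-1+s(D-s)$ and $\dim\mathfrak ne_0=s$.

**Example 2.** For $0\le t\le D-2$, let $\mathfrak h$ be spanned by $E_{11},\dots,E_{tt}$ together with $\mathfrak{so}(D-1-t)\oplus\mathbb R\,\mathrm{id}$ acting on $e_{t+1},\dots,e_{D-1}$. Let $\mathfrak n=\mathrm{span}\{E_{10},\dots,E_{t0}\}$. Then $\dim\mathfrak g=\binom{D-1-t}{2}+2t+1$ and $\dim\mathfrak ne_0=t$.

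In both examples $\mathcal D$ lies in the centre $\mathfrak a$ of $\mathfrak h$. Choose $x_*\in\mathfrak a$ close to $\mathcal D$ such that no root vanishes at $x_*$. Let $\mathfrak c$ be the cone over a small invariant ball about $x_*$, and let the $K_\alpha$ be small balls about zero.

By (F4), the wedge in Eqn. (2.1) lies in $\mathfrak w^{LK}$. It is a Lie semialgebra by Theorem 1. Since $x_*$ has the unique fixed point $e_0$, its targets form a set of dimension $\dim\mathfrak ne_0$.

### 3.2 Optimality

Set

$$A(t):=D-1+\max_{t\le s\le D-1}s(D-s),\qquad B(t):=\binom{D-1-t}{2}+2t+1,$$

where $s$ and $t$ are integers.

**Theorem 2.** *The largest dimension of a Lie semialgebra $\mathfrak w\subseteq\mathfrak w^{LK}$ is*

$$\max\{A(0),B(0)\}=\begin{cases}7,&N=2,\\ \binom{N^2-1}{2}+1,&N\ge3.\end{cases}$$

*Among those with $\dim\mathcal T(\mathfrak w)\ge t$, the largest dimension is $\max\{A(t),B(t)\}$ for $1\le t\le D-2$, and $A(D-1)=2(N^2-1)$ for $t=D-1$.*

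We estimate $\mathfrak g$ separately on the two summands of Eqn. (2.2). Write $U=\mathcal V^{\mathfrak k}$ and $W=\mathfrak k\mathcal V$, of dimensions $p\ge1$ and $q=D-p$. The first estimate adapts Gustafson's proof [5] of Schur's bound for commuting matrices.

**Lemma 3.2.1.** *There is an integer $0\le s\le p-1$ with $\dim\mathfrak g|_U\le p-1+s(p-s)$. If $\mathcal T(\mathfrak w)\neq\varnothing$, then $s\ge\dim\mathcal T(\mathfrak w)$.*

*Proof.* The algebra $\mathfrak g|_U$ is solvable, so it can be triangularised over $\mathbb C$. Its $p$ diagonal entries form a list of functionals which is closed under complex conjugation. One of them is zero, because $\operatorname{tr}$ is non-zero on $U$ and annihilates $\mathfrak gU$. Their common kernel $\mathfrak m$, which consists of the nilpotent elements, thus has real codimension at most $p-1$.

The space $\mathfrak m$ is spanned by $\mathfrak n|_U$ and the nilpotent elements of $\mathfrak a|_U$. The adjoint action of the latter on $\mathfrak n|_U$ is both nilpotent and diagonalisable, hence zero. So $\mathfrak m$ is commutative.

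Put $s=\dim\mathfrak mU\le p-1$, and let $C$ be a complement of $\mathfrak mU$ in $U$. Nilpotency gives $U=C+\mathfrak mC+\mathfrak m^2C+\cdots$. By commutativity, an element of $\mathfrak m$ is therefore determined by its restriction $C\to\mathfrak mU$. Hence $\dim\mathfrak m\le s(p-s)$.

The last claim follows from Lemma 2.2.1, since $\mathfrak n\rho_0\subseteq\mathfrak mU$. □

**Lemma 3.2.2.** *If $q>0$, then $\dim\mathfrak g|_W\le\binom q2+1$.*

*Proof.* The isotypic components of the real $\mathfrak k$-module $W$ are $\mathfrak g$-invariant, and $\binom q2+1$ is superadditive for $q\ge1$. We may therefore assume that $W$ consists of $m$ copies of a non-trivial irreducible module of dimension $d\ge3$. The algebra $\mathfrak a\oplus\mathfrak n$ acts in the commutant of $\mathfrak k$.

Suppose $m=1$, and choose a $\mathfrak k$-invariant inner product. The commutant is closed under transposition and its symmetric elements are scalar. Thus $\mathfrak g|_W\subseteq\mathfrak{so}(W)\oplus\mathbb R\,\mathrm{id}$.

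Suppose $m\ge2$. The commutant consists of $m\times m$ matrices over a division algebra of dimension at most $d$. Hence

$$\dim\mathfrak g|_W\le\binom d2+dm^2\le\binom{dm}2 .$$

The last inequality is equivalent to $2m^2\le d(m^2-1)-m+1$, which holds for $d\ge3$ and $m\ge2$. □

*Proof of Theorem 2.* Examples 1 and 2 attain the stated values. For the upper bound, take $t=0$ when no condition is placed on the targets.

If $q=0$, Lemma 3.2.1 gives $\dim\mathfrak g\le A(t)$. Otherwise the two Lemmas give

$$\dim\mathfrak g\le s(p-s)+p+\binom{D-p}2,\qquad t\le s<p\le D-1,$$

which in particular requires $t\le D-2$. The right-hand side is convex in $p$. At $p=D-1$ it is at most $A(t)$, and at $p=s+1$ it equals $B(s)$. The function $B$ is convex on $[t,D-2]$, and $B(D-2)=2D-3<A(t)$. This proves the bound.

Finally, $(A(0),B(0))$ equals $(7,4)$ for $D=4$ and $(28,29)$ for $D=9$. For $D\ge16$ we have $B(0)-A(0)\ge D^2/4-5D/2+3>0$. □

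**Remark 1.** Let $N\to\infty$ with $t/N^2\to\theta$. The optimal fraction of $\dim\mathfrak g^{LK}$ tends to $(1-\theta)^2/2$ for $\theta\le1-1/\sqrt2$. It then stays at $1/4$ until $\theta=1/2$, and equals $\theta(1-\theta)$ afterwards.

**Remark 2.** Theorems 1 and 2 use only (F1)–(F4), whose analogues hold for rate matrices on $D$ classical states. A BCH-closed wedge of $4\times4$ rate matrices thus has at most seven parameters, and seven is attained. The closure notion used in phylogenetics [14] is weaker, since it permits logarithms with negative rates.

## 4 Engineering Pure State Fixed Points

### 4.1 Motivation and Examples

Every pure state of $n$ qubits is the unique fixed point of a generator with $n$ Lindblad terms. One obtains it by conjugating local amplitude damping with a unitary ([9], [10, Sec. 3.4]). We now ask for a single Lie semialgebra which has all pure states as targets.

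**Example 3** (The reset cone). Let $\mathfrak w_{\rm reset}$ consist of the maps

$$\rho\mapsto\sigma\operatorname{tr}\rho-\rho\operatorname{tr}\sigma,\qquad\sigma\ge0 .$$

It is in normal form, with $\mathfrak c=\mathbb R_0^+\mathcal D$ and with $\mathfrak n$ the ideal of translations $\rho\mapsto Y\operatorname{tr}\rho$, $\operatorname{tr}Y=0$. Every state is a target. For $\sigma=\psi\psi^\dagger$ the Lindblad terms are $\psi\phi_j^\dagger$, where $\phi_1,\dots,\phi_N$ is an orthonormal basis. They are independent modulo $\mathbb 1$, so $N$ terms are needed.

**Example 4** (The spin cone). On two qubits, write $\sigma_{pq}=\sigma_p\otimes\sigma_q$ and take the anticommuting matrices

$$(\gamma_1,\dots,\gamma_5)=(\sigma_{x1},\sigma_{y1},\sigma_{zx},\sigma_{zy},\sigma_{zz}).$$

For $j<k$, define

$$x_*\rho=\tfrac14\sum_l(\gamma_l\rho\gamma_l-\rho),\qquad u_{jk}\rho=\tfrac{\mathrm i}4[\gamma_j,\{\gamma_k,\rho\}].$$

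The $u_{jk}$ are quasi-translations in the sense of [10, Sec. 2.3.2]. The following computation is the familiar one for quasi-free fermionic noise [11].

The sixteen ordered products $\gamma_I$ with $|I|$ even form a basis of the $4\times4$ matrices. Such a product anticommutes with $\gamma_j$ if $j\in I$ and commutes with it otherwise. Hence

$$x_*\gamma_I=-\tfrac{|I|}2\gamma_I,\qquad u_{jk}\gamma_I=\begin{cases}\mathrm i\gamma_j\gamma_k\gamma_I,&j,k\notin I,\\0,&\text{otherwise.}\end{cases}$$

Thus the $u_{jk}$ commute and $[x_*,u_{jk}]=-u_{jk}$.

For a real antisymmetric matrix $b$, the operator $rx_*+\sum_{j<k}b_{jk}u_{jk}$ has GKS-matrix $\frac14(r\mathbb 1+\mathrm ib)$ relative to the $\gamma_j$. It lies in $\mathfrak w^{LK}$ exactly when $\|b\|\le r$ in operator norm. These operators form an 11-dimensional wedge $\mathfrak w_{\rm spin}$ in normal form. Each non-zero element is similar to a multiple of $x_*$, so it has a unique fixed point.

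Take $r=1$, $b_{12}=b_{34}=-1$, and all other $b_{jk}$ with $j<k$ zero. The Lindblad terms are

$$V_1=\sigma^+\otimes\mathbb 1,\qquad V_2=\sigma_z\otimes\sigma^+,\qquad V_3=\tfrac12\sigma_z\otimes\sigma_z, \tag{4.1}$$

with $\sigma^+=|0\rangle\langle1|$, and the fixed point is $|00\rangle\langle00|$.

The $\gamma_j\gamma_k$ span the Lie algebra of $\mathrm{Spin}(5)\cong\mathrm{Sp}(2)$. This group rotates the $\gamma_j$ by $SO(5)$ and is transitive on the unit sphere of $\mathbb C^4$. Hence every pure state is a target of $\mathfrak w_{\rm spin}$, using only three Lindblad terms.

There are no further examples, in any dimension.

**Theorem 3.** *Let $\mathfrak w\subseteq\mathfrak w^{LK}$ be a Lie semialgebra such that every pure state is the unique fixed point of some element of $\mathfrak w$. Then either $\mathfrak w=\mathfrak w_{\rm reset}$, or $N=4$ and $\mathfrak w$ is unitarily equivalent to $\mathfrak w_{\rm spin}$.*

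**Corollary 4.1.1.** *In such a Lie semialgebra on $n\neq2$ qubits, every non-zero generator with a pure fixed point needs $2^n$ Lindblad terms. For $n=2$ the least possible number is three. For every $N$, the reset cone is the only Lie semialgebra in $\mathfrak w^{LK}$ which has all states as targets.*

The Corollary follows from the two Examples. In both cones a non-zero generator is determined up to scale by its fixed point, and $\dim\mathcal T(\mathfrak w_{\rm spin})=10<15$.

The proof of Theorem 3 takes two Propositions. We assume its hypothesis throughout.

### 4.2 Reduction to a Bilinear Map

**Proposition 4.2.1.** *There are a space $\mathcal V_2$ of traceless Hermitian matrices and a symmetric bilinear map $\Delta:\mathcal V\times\mathcal V\to\mathcal V_2$ such that $\mathfrak w-\mathfrak w$ consists of the maps*

$$\mathcal L_\sigma\rho=\sigma\operatorname{tr}\rho-\rho\operatorname{tr}\sigma+\Delta(\sigma,\rho),\qquad\sigma\in\mathcal V. \tag{4.2}$$

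*For all pure states $P$, all $Y\in\mathcal V_2$ and all $\rho\in\mathcal V$,*

$$\mathcal L_P\in\mathfrak w,\qquad\Delta(P,P)=0,\qquad\Delta(Y,\rho)=-Y\operatorname{tr}\rho. \tag{4.3}$$

*Proof.* Apply Lemma 2.2.1 with $\rho_0$ pure. Let $\mathcal A$ be the commutative associative algebra generated by $\mathrm{id}$ and $\mathfrak n$. Pure states span $\mathcal V$, so $\mathcal A\rho_0=\mathcal V$. By commutativity, evaluation at $\rho_0$ is then a linear isomorphism $\mathcal A\to\mathcal V$.

Taking logarithms of unipotent elements, we see that $P=e^{u(P)}\rho_0$ defines a smooth embedding of the pure states. Its image is a manifold $M\cong\mathbb{CP}^{N-1}$ with $0\in M\subseteq K$. The map $v\mapsto vP$ is injective on $\mathfrak n$. For $P=\psi\psi^\dagger$ and $u=u(P)$, it sends $T_uM$ onto $\{\chi\psi^\dagger+\psi\chi^\dagger\mid\chi\perp\psi\}$.

*Step 1: $M$ lies in one root space.* For $x\in\mathfrak c$, the generator $\mathcal L=e^uxe^{-u}$ annihilates $P$ and satisfies $\mathcal L(vP)=[x,v]P$. By (F5) and $\operatorname{tr}\circ\,\mathcal L=0$, it preserves the tangent space just described. Since $\mathfrak c$ spans $\mathfrak h$, the space $T_uM$ is $\mathrm{ad}\,\mathfrak h$-invariant. It is therefore the sum of its intersections with the root spaces.

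Give $\mathfrak n$ a Euclidean metric in which the root spaces are orthogonal. The constant projections onto them commute with the projection onto $T_uM$. They therefore restrict to parallel projections on $TM$. Since $M$ is compact and simply connected, de Rham's decomposition theorem [12] splits it as the corresponding product.

But $\mathbb{CP}^{N-1}$ is not a product of two closed manifolds of positive dimension. Otherwise the generator of $H^2$ would be pulled back from one factor, and its $(N-1)$-st power would vanish. Hence $M\subset\mathfrak n_\alpha$ for a single root $\alpha$.

*Step 2: The spectrum of $x_*$.* For $0\ne v\in\mathfrak n_\alpha$, the matrix $v\rho_0$ is a traceless eigenvector of $x_*$ with eigenvalue $\alpha(x_*)$. So $\alpha(x_*)<0$, and we normalise $\alpha(x_*)=-1$.

Let $\mathcal V_k$ be the span of $\mathfrak n_\alpha^k\rho_0$. Every $x\in\mathfrak h$ acts on it as the scalar $k\alpha(x)$.

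A curve of pure states through $\rho_0$ has the form $e^{u(s)}\rho_0$ with $u(0)=0$. Its derivatives at $0$ up to order two therefore lie in $\mathcal V_0+\mathcal V_1+\mathcal V_2$. Write $\rho_0=\psi_0\psi_0^\dagger$, and consider the curves given by $\cos s\,\psi_0+\sin s\,\chi$ with unit $\chi\perp\psi_0$. Their derivatives are $\rho_0$, $\chi\psi_0^\dagger+\psi_0\chi^\dagger$ and $2\chi\chi^\dagger-2\rho_0$, which together span $\mathcal V$. Hence

$$\mathcal V=\mathbb R\rho_0\oplus\mathcal V_1\oplus\mathcal V_2,\qquad\mathcal V_3=0,\qquad\mathfrak h=\mathbb Rx_* .$$

*Step 3: There is no other root.* Suppose $\beta\ne\alpha$ is a root, and take $0\neq v\in K_\beta$. Then $Y=v\rho_0$ is a traceless eigenvector of $x_*$ with eigenvalue different from $-1$, so $Y\in\mathcal V_2$. As $v$ commutes with $\mathfrak n_\alpha$, it acts as $\rho\mapsto Y\operatorname{tr}\rho$.

For every pure $P$ we have $u(P)+v\in K$, so $P+Y$ is a state. This fails when $P$ annihilates an eigenvector of $Y$ with negative eigenvalue. Thus $\mathfrak n=\mathfrak n_\alpha$.

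*Step 4: The map $\Delta$.* Write $\sigma=(\operatorname{tr}\sigma)\rho_0+\sigma_1+\sigma_2$ with $\sigma_k\in\mathcal V_k$. Define $u_\sigma\in\mathfrak n$ by $u_\sigma\rho_0=\sigma_1$, and set $\mathcal L_\sigma=(\operatorname{tr}\sigma)x_*+u_\sigma$. Then Eqn. (4.2) holds with

$$\Delta(\sigma,\rho)=u_\sigma u_\rho\rho_0-(\operatorname{tr}\sigma)\rho_2-(\operatorname{tr}\rho)\sigma_2 .$$

This map is symmetric, takes values in $\mathcal V_2$, and satisfies the last identity in Eqn. (4.3). For pure $P$ we have $u_P=u(P)$. Hence $\mathcal L_P=e^{u_P}x_*e^{-u_P}\in\mathfrak w$ and $\Delta(P,P)=\mathcal L_PP=0$. □

### 4.3 Consequences of Complete Positivity

**Proposition 4.3.1.** *Either $\mathcal V_2=0$, or $N=4$ and $\mathcal V_2$ is spanned by five anticommuting Hermitian unitaries. In both cases $\mathcal V_2$ determines $\Delta$.*

*Proof.* Extend $\Delta$ complex bilinearly, and let $\mathcal Y$ be the complex span of $\mathcal V_2$. Polarising $\Delta(aa^\dagger,aa^\dagger)=0$ gives $\Delta(ab^\dagger,ab^\dagger)=0$. By symmetry, further polarisation gives $\Delta(ab^\dagger,cb^\dagger)=\Delta(ab^\dagger,ad^\dagger)=0$. We may therefore write

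$$\Delta(ab^\dagger,cd^\dagger)=\Delta[a\wedge c,\,b\wedge d],$$

with $\Delta[\cdot,\cdot]$ sesquilinear. Call a plane $\mathrm{span}\{a,c\}$ *flat* if $\Delta[a\wedge c,a\wedge c]=0$.

Fix a unit vector $\psi$ and put $P=\psi\psi^\dagger$. A prime will denote compression to $\psi^\perp$. Note that $\Delta(P,\rho)=\Delta(P,\rho')$.

Comparing (F5) with Eqn. (4.2) gives $G=P-\mathbb 1$ for $\mathcal L_P$. Hence

$$\Psi(\rho):=\sum_kV_k\rho V_k^\dagger=\rho+P\operatorname{tr}\rho-\{P,\rho\}+\Delta(P,\rho),\qquad V_k\psi=0. \tag{4.4}$$

For $Y\in\mathcal Y$ we obtain

$$\Delta(P,Y')=-Y,\qquad\Psi(Y')=\Psi(Y)=-\{P,Y\}. \tag{4.5}$$

In particular, $Y\mapsto Y'$ is injective on $\mathcal Y$.

On operators on $\psi^\perp$, define $\Phi(\rho)=\Psi(\rho)'=\rho+\Delta(P,\rho)'$. By Eqn. (4.5), $\Phi$ is a completely positive idempotent with kernel $\mathcal Y'$. It fixes $\rho$ exactly when $\Delta(P,\rho)=0$. For $0\neq\phi\perp\psi$, it thus fixes $\phi\phi^\dagger$ exactly when $\psi$ and $\phi$ span a flat plane.

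*Step 1: For every $\psi$, the space $\mathcal Y'$ contains no non-zero positive semidefinite matrix.* Suppose $0\ne Y'\ge0$. By injectivity, $Y$ is Hermitian. The matrix $-\{P,Y\}=\Psi(Y')$ is positive semidefinite and has zero compression to $\psi^\perp$. Hence $\psi$ is an eigenvector of $Y$, with eigenvalue $-\operatorname{tr}Y'<0$.

Rotate $\psi$ slightly towards an eigenvector of $Y$ with positive eigenvalue. The compression of $Y$ to the new orthogonal complement is still positive semidefinite, but the rotated vector is not an eigenvector. This contradicts the previous paragraph applied to the rotated vector.

*Step 2: The range of $\Phi$ is spanned by pure states.* The range is spanned by the extreme rays of the cone of positive semidefinite fixed matrices. Let $\tau$ span such a ray, with support $F$ of dimension $m$. Put $\hat F=\mathbb C\psi\oplus F$.

By extremality, the only fixed matrices supported in $F$ are multiples of $\tau$. By positivity, $\Phi$ preserves $\mathfrak{her}(F)$, and $\Psi$ maps it into $\mathfrak{her}(\hat F)$. By Eqn. (4.4), $\mathcal Z:=\Delta(P,\mathfrak{her}(F))$ is then a subspace of $\mathcal V_2\cap\mathfrak{her}(\hat F)$ of dimension $m^2-1$.

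Suppose $m\ge2$. Choose a non-scalar $X\in\mathfrak{her}(\hat F)$ orthogonal to $\mathcal Z$. Let $\lambda$ be its second largest eigenvalue, counted with multiplicity, and let $\phi$ be a corresponding unit eigenvector.

Compression to $\phi^\perp$ is injective on $\mathcal Z$. Its image is therefore the hyperplane of $\mathfrak{her}(\hat F\cap\phi^\perp)$ orthogonal to $X-\lambda\mathbb 1_{\hat F}$. This matrix is not definite on $\hat F\cap\phi^\perp$, so the hyperplane contains a pure state. That contradicts Step 1 for $\phi$. Hence $m=1$.

*Step 3: The range of $\Phi$ is a full matrix algebra.* By Steps 1 and 2, there is a flat plane $E$ with orthonormal basis $\psi,\phi$. The Kraus operators $W_k$ of $\Phi$ all have $\phi$ as an eigenvector. After mixing them unitarily, we may assume $W_0\phi=\phi$ and $W_k\phi=0$ for $k>0$.

Then $\Phi(\chi\phi^\dagger)=W_0\chi\phi^\dagger$, so $W_0$ is idempotent. Let $R$ be its range, and put $c=\dim\ker W_0=N-1-\dim R$. For $\chi\in R$, the matrix $\Phi(\chi\chi^\dagger)-\chi\chi^\dagger$ is positive semidefinite and lies in $\ker\Phi$. By Step 1 it vanishes. So $W_kR=0$ for $k>0$, and $\Phi$ fixes all operators on $R$.

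We next bound $c$. Let $\mathcal Y_E=\{Y\in\mathcal Y\mid YE^\perp=0\}$. For $\chi\in\ker W_0$, consider $Y=-\Delta(P,\chi\phi^\dagger)$. It satisfies $Y'=\chi\phi^\dagger$. It lies in $\mathcal Y_E$ by Eqn. (4.4), because every $V_k\phi$ lies in $E$. Hence $\dim\mathcal Y_E\ge c$.

The linear map $\ell(v)=\Delta[v\wedge\psi,\phi\wedge\psi]$ vanishes on the flat plane $E$. Any $Y\in\mathcal Y_E$ equals $(Y\phi)\phi^\dagger+(Y\psi)\psi^\dagger$. Inserting $\rho=\psi\psi^\dagger$ and $\rho=\psi\phi^\dagger$ into $\Delta(Y,\rho)=-Y\operatorname{tr}\rho$ gives

$$\ell(Y\phi)=-Y,\qquad\ell(Y\psi)=0. \tag{4.6}$$

If $Y_1,Y_2\in\mathcal Y_E$ satisfy $Y_1\phi+Y_2\psi\in E$, then applying $\ell$ gives $Y_1=0$. Exchanging $\phi$ and $\psi$ gives $Y_2=0$. Thus $\mathcal Y_E\oplus\mathcal Y_E$ embeds into $\mathbb C^N/E$, and

$$2c\le N-2,\qquad\text{that is,}\qquad\dim R\ge N/2. \tag{4.7}$$

Any other pure fixed point of $\Phi$ lies in a subspace $\tilde R\subseteq\psi^\perp$ with the same properties. By Eqn. (4.7), $R\cap\tilde R\neq0$. Each Kraus operator is scalar on $R$ and on $\tilde R$, and the two scalars must agree. So $W_0$ is the identity on $\tilde R$, and $\tilde R\subseteq R$. By Step 2, the range of $\Phi$ consists of all operators on $R$. Consequently

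$$\dim\mathcal Y=(N-1)^2-(N-1-c)^2, \tag{4.8}$$

and $c$ does not depend on $\psi$.

*Step 4: $c\le1$.* The subspace $S_\psi:=\mathbb C\psi\oplus R$ is the union of the flat planes through $\psi$. Hence, for non-zero vectors,

$$a\in S_b\iff b\in S_a. \tag{4.9}$$

All values of $\Psi$ are supported in $S_\psi$. By Eqn. (4.5), this gives

$$Y\psi\in S_\psi\qquad\text{for all }Y\in\mathcal Y\text{ and all }\psi. \tag{4.10}$$

If $c=0$, then $\mathcal Y=0$ and we are done. Otherwise take $0\ne Y\in\mathcal Y_E$. The vector $a=Y\phi$ is non-zero by Eqn. (4.6). For $v\perp\psi$ we have $Yv=(\phi^\dagger v)a$. When $\phi^\dagger v\ne0$, Eqns. (4.10) and (4.9) therefore give $v\in S_a$. Such vectors span $\psi^\perp$, so $N-c=\dim S_a\ge N-1$.

Thus $c=1$. Eqns. (4.7) and (4.8) now give $N\ge4$ and $\dim\mathcal Y=2N-3$.

*Step 5: $N=4$.* Each $S_a$ is a hyperplane containing $a$. Let $a$ range over a plane with basis $a_1,a_2$. By Eqn. (4.9), the $S_a$ all contain $S_{a_1}\cap S_{a_2}$. They also cover $\mathbb C^N$, because every $S_v$ meets the plane non-trivially.

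It follows that $a\mapsto S_a$ is injective on projective space and maps lines onto pencils of hyperplanes. It is thus a null polarity. By the classical theorem on null polarities [1, Ch. IV], there is a non-degenerate alternating bilinear form $\Omega$ with $S_a=\{v\mid\Omega(a,v)=0\}$. The flat planes are its isotropic planes.

Let $\mathcal J=\{Y\mid\Omega(v,Yv)=0\text{ for all }v\}$. The map $Y\mapsto\Omega(\cdot,Y\cdot)$ identifies $\mathcal J$ with the space of alternating forms. By Eqn. (4.10), $\mathbb C\mathbb 1\oplus\mathcal Y\subseteq\mathcal J$.

For each isotropic plane $E$, a non-zero element of $\mathcal Y_E$ gives an alternating form whose radical contains $E^\perp$. This form is a non-zero multiple of $\psi^\dagger\wedge\phi^\dagger$, where $\psi,\phi$ span $E$. The bivectors of isotropic planes span the hyperplane $\ker\Omega\subset\Lambda^2\mathbb C^N$, since that hyperplane is irreducible under the symplectic group. Therefore $\mathcal J=\mathbb C\mathbb 1\oplus\mathcal Y$ and

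$$\binom N2-1=2N-3 .$$

This equation reads $(N-1)(N-4)=0$, so $N=4$.

*Step 6: Uniqueness.* For $Y\in\mathcal V_2$, every $Y-\lambda\mathbb 1$ lies in $\mathcal J$ and so has even rank. As $Y$ is traceless, its spectrum has the form $(\lambda,\lambda,-\lambda,-\lambda)$, and $Y^2$ is scalar. By polarisation, a suitably normalised orthogonal basis of the five-dimensional space $\mathcal V_2$ consists of anticommuting Hermitian unitaries.

Finally, $\mathcal V_2$ determines $S_\psi=\mathcal J\psi$, and hence $R$. The map $\Delta(P,\cdot)$ depends only on the compression of its argument. It vanishes on the operators on $R$ and is given by Eqn. (4.5) on their complement $\mathcal Y'$. So it is determined for every pure $P$, and these span $\mathcal V$. □

*Proof of Theorem 3.* By Proposition 4.2.1,

$$\mathrm{cone}\{\mathcal L_P\mid P\text{ pure}\}\subseteq\mathfrak w\subseteq\mathrm{span}\{\mathcal L_P\mid P\text{ pure}\}\cap\mathfrak w^{LK}. \tag{4.11}$$

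Suppose $\mathcal V_2=0$. The left-hand side is $\mathfrak w_{\rm reset}$. If $\mathcal L_\sigma\in\mathfrak w^{LK}$, then $\chi^\dagger\sigma\chi=\chi^\dagger\mathcal L_\sigma(\phi\phi^\dagger)\chi\ge0$ for orthonormal $\chi,\phi$. So the right-hand side is $\mathfrak w_{\rm reset}$ too.

Otherwise $N=4$. Five anticommuting Hermitian unitaries on $\mathbb C^4$ are unitarily equivalent to $\gamma_1,\dots,\gamma_4,\pm\gamma_5$. By Proposition 4.3.1, the family $\{\mathcal L_P\}$ is then unique up to unitary equivalence. Since $\mathfrak w_{\rm spin}$ satisfies the hypothesis and is not the reset cone, we may take this family to be the $\mathrm{Spin}(5)$-orbit of the generator in Eqn. (4.1).

Every real antisymmetric $5\times5$ matrix with $\|b\|\le1$ can be rotated so that only $b_{12},b_{34}\in[-1,1]$ remain above the diagonal. It is then a convex combination of the four matrices with $b_{12},b_{34}=\pm1$, which lie in one $SO(5)$-orbit. Both outer sets in Eqn. (4.11) therefore equal $\mathfrak w_{\rm spin}$. □

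## Appendix A: The Normal Form: Supplementary Proofs

Let $\mathfrak w\subseteq\mathfrak w^{LK}$ be a Lie semialgebra with span $\mathfrak g$. If $\mathfrak w=\mathfrak g$, then $\mathfrak g$ is compact by (F2), and we take $\mathfrak n=0$. We therefore assume $\mathfrak w\ne\mathfrak g$.

Fix an interior point $e$ of $\mathfrak w$ and define

$$f(z)=\min\{\omega(z)\mid\omega\in\mathfrak g^*,\ \omega|_{\mathfrak w}\ge0,\ \omega(e)=1\}.$$

This function is concave and Lipschitz. It satisfies $f(z+se)=f(z)+s$, and $\mathfrak w=\{f\ge0\}$.

By Alexandrov's theorem [13, Thm. 13.51], at almost every $x$ there is a symmetric form $Q\le0$ such that

$$df(z)=df(x)+Q(z-x,\cdot)+o(|z-x|)$$

along points $z$ of differentiability. Call a boundary point $x$ with this property *regular*, and write $\omega=df(x)$ and $T=\ker\omega$.

The property is invariant under translation along $e$, so regular points are dense in $\partial\mathfrak w$. Moreover, $f$ is the infimum of their functionals $\omega$. Hence $\mathfrak w$ is the intersection of the corresponding half-spaces.

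Part (a) of the next Lemma is a form of Lawson's theorem on tangent hyperplane subalgebras [6, Ch. II].

**Lemma A.1.** *At a regular point $x$ the following hold.*

*(a) Either $T$ is a subalgebra or $\omega\circ\mathrm{ad}_x=0$.*

*(b) $\omega([y,[y,x]])\ge0$ for all $y\in T$.*

*(c) If $\mathrm{ad}_x$ preserves a subspace $U\subseteq T$ and has real spectrum on it, then $\omega([T,U])=0$.*

*Proof.* By Eqn. (1.2), $\omega\circ\mathrm{ad}_x=\lambda\omega$ with $\lambda=\omega([x,e])$. Given $v\in T$, choose regular points $x_t=x+tv+o(t)$. Their functionals are $\omega+tQ(v,\cdot)+o(t)$. Evaluating the same identity at $x_t$ on $y\in T$, the terms of order $t$ give

$$\omega([v,y])=Q(v,Sy),\qquad S:=(\lambda-\mathrm{ad}_x)|_T. \tag{A.1}$$

The left-hand side is antisymmetric, so $S$ is skew for $Q$. It follows that $\omega([Sv,y]+[v,Sy])=0$. By the Jacobi identity, the same expression equals $\lambda\,\omega([v,y])$. This proves (a).

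If $T$ is a subalgebra, then (b) and (c) are immediate, as $x\in T$. Otherwise $\lambda=0$, and $\omega([y,[y,x]])=-Q(Sy,Sy)\ge0$, which is (b). For (c), $S$ induces a skew operator with real spectrum on $U$ modulo the null space of $Q|_T$. That operator is zero, and Eqn. (A.1) gives the claim. □

**Lemma A.2.** *If a linear map $L$ on $\mathfrak g$ satisfies $\omega(Lx)\ge0$ at all regular points, then $e^{tL}\mathfrak w\subseteq\mathfrak w$ for $t\ge0$.*

*Proof.* Writing $z=x+f(z)e$ gives $df(z)(Lz)\ge-C|f(z)|$ almost everywhere, for a constant $C$. By Fubini's theorem, this holds at almost all times along almost all trajectories. Grönwall's inequality shows that $f$ stays positive along those which start in the interior of $\mathfrak w$. The claim follows by continuity. □

*Proof of necessity in Theorem 1.* Let $\mathfrak j(\mathfrak g)$ be the intersection of the kernels of all homomorphisms $\mathfrak g\to\mathfrak{sl}(2,\mathbb R)$. A real subalgebra of codimension one contains an ideal with quotient $\mathbb R$, $\mathfrak{aff}(1)$ or $\mathfrak{sl}(2,\mathbb R)$ [7]. Hence it contains $\mathfrak j(\mathfrak g)$.

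*Step 1: Nilpotent elements of $\mathfrak j(\mathfrak g)$ are central.* Let $y\in\mathfrak j(\mathfrak g)$. In both cases of Lemma A.1(a) we have $\omega([y,x])=0$. So $e^{t\,\mathrm{ad}_y}$ preserves $\mathfrak w$ by Lemma A.2.

If $y$ is nilpotent and $x\in\mathfrak w$, then $e^{t\,\mathrm{ad}_y}x$ is a polynomial in $t$. Suppose it is not constant. Its leading coefficient $z\ne0$ lies in $\mathfrak w$, has the form $[y,z']$, and commutes with $y$. All powers $z^m=[y,z'z^{m-1}]$ have trace zero, so $z$ is nilpotent. This contradicts (F1).

*Step 2: The Levi factor splits off and is compact.* Let $\mathfrak g=\mathfrak k\ltimes\mathfrak r$ be a Levi decomposition. A homomorphism to $\mathfrak{sl}(2,\mathbb R)$ kills $\mathfrak k$ or $\mathfrak r$, so $[\mathfrak k,\mathfrak r]\subseteq\mathfrak j(\mathfrak g)$. Since $[\mathfrak g,\mathfrak r]$ consists of nilpotent operators, Step 1 and complete reducibility give

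$$[\mathfrak k,\mathfrak r]=[\mathfrak k,[\mathfrak k,\mathfrak r]]=0 .$$

A non-compact simple ideal other than $\mathfrak{sl}(2,\mathbb R)$ would lie in $\mathfrak j(\mathfrak g)$ and contain non-zero nilpotents. Step 1 excludes this.

Suppose $\mathfrak s\cong\mathfrak{sl}(2,\mathbb R)$ is an ideal, with projection $\pi:\mathfrak g\to\mathfrak s$ and Killing form $\kappa$. At a regular point, $T\cap\mathfrak s$ has dimension at least two, so it contains some $y$ with $\kappa(y,y)>0$. We have

$$[y,[y,x]]=\tfrac12\big(\kappa(y,y)\pi x-\kappa(y,\pi x)y\big),$$

and so Lemma A.1(b) gives $\omega(\pi x)\ge0$. By Lemma A.2, $\pi z=\lim_{t\to\infty}e^{-t}e^{t\pi}z\in\mathfrak w$ for all $z\in\mathfrak w$. These elements have trace zero and span $\mathfrak s$, which contradicts (F2).

Thus $\mathfrak k$ is compact. It lies in $\mathfrak j(\mathfrak g)$, so $e^{\mathrm{ad}\,\mathfrak k}$ preserves $\mathfrak w$.

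*Step 3: The radical.* The ideal $\mathfrak j(\mathfrak r)=\mathfrak j(\mathfrak g)\cap\mathfrak r$ lies in $[\mathfrak r,\mathfrak r]$. It therefore consists of nilpotents and is central. The quotient $\mathfrak r/\mathfrak j(\mathfrak r)$ embeds in a finite direct sum of copies of $\mathfrak{aff}(1)$, because each solvable subalgebra of $\mathfrak{sl}(2,\mathbb R)$ embeds in $\mathfrak{aff}(1)$. Hence every $\mathrm{ad}_x$ has real spectrum on $\mathfrak r$. Lemma A.1(c) yields

$$\omega([T,T\cap\mathfrak r])=0. \tag{A.2}$$

In particular, $T\cap\mathfrak r$ is a subalgebra of codimension at most one in $\mathfrak r$, so it contains $\mathfrak j(\mathfrak r)$. As this holds at every regular point, $\mathfrak j(\mathfrak r)\subseteq\mathfrak w$. By (F1), $\mathfrak j(\mathfrak r)=0$.

Thus $\mathfrak r$ itself embeds in a sum of copies of $\mathfrak{aff}(1)$. So $\mathfrak n=[\mathfrak r,\mathfrak r]$ is abelian and is a sum of weight spaces $\mathfrak n_\alpha$ with non-zero real weights. Choose an element of $\mathfrak r$ at which no weight vanishes. Its centraliser $\mathfrak a$ in $\mathfrak r$ is a complement of $\mathfrak n$, and $[\mathfrak a,\mathfrak a]\subseteq\mathfrak a\cap\mathfrak n=0$. Put $\mathfrak h=\mathfrak k\oplus\mathfrak a$.

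*Step 4: The shape of the wedge.* At a regular point, suppose $\omega(u)=1$ for some $u\in\mathfrak n_\alpha$. Apply Eqn. (A.2) to $z-\omega(z)u$ and $a-\omega(a)u$, where $z\in\mathfrak g$ and $a\in\mathfrak a$. This gives

$$\omega([z,a])=\omega(a)\alpha(z)-\omega(z)\alpha(a).$$

Taking $z\in\mathfrak h$ shows that $\omega|_{\mathfrak h}$ is a multiple of $\alpha$. Taking $z\in\mathfrak n_\beta$ shows that $\omega$ vanishes on $\mathfrak n_\beta$ for $\beta\ne\alpha$.

Every $\omega$ therefore factors through the projection $\pi_0$ onto $\mathfrak h$, or through one of the maps $\pi_\alpha(z)=(\alpha(z),z_\alpha)\in\mathbb R\times\mathfrak n_\alpha$. With $\mathfrak c=\overline{\pi_0\mathfrak w}$ and $C_\alpha=\overline{\pi_\alpha\mathfrak w}$, we obtain

$$\mathfrak w=\pi_0^{-1}(\mathfrak c)\cap\bigcap_\alpha\pi_\alpha^{-1}(C_\alpha). \tag{A.3}$$

If $(0,u)\in C_\alpha$, then $u\in\mathfrak w$ by Eqn. (A.3), and $u=0$ by (F1). So the wedge $C_\alpha$ has interior points and meets the non-zero hyperplane $\{0\}\times\mathfrak n_\alpha$ only at the origin. It follows that

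$$C_\alpha=\{(s,-su)\mid\varepsilon_\alpha s\ge0,\ u\in K_\alpha\}$$

for a sign $\varepsilon_\alpha$ and a compact convex set $K_\alpha$ with interior points. Then $\varepsilon_\alpha\alpha\ge0$ on $\mathfrak c$, and $\mathfrak c$ is invariant by Step 2. Eqn. (A.3) now becomes Eqn. (2.1). □
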